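\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\arc}[1]{\xrightarrow{#1}}

\begin{document}

\title{Largest Consensus Classes of Stochastic Matrices in the Sense of Hausdorff Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consensus class is a set of $n\times n$ stochastic matrices whose compact subsets all guarantee consensus under arbitrary switching. Xia, Liu, Cao, Johansson and Ba\c{s}ar asked for the largest such class. For $n\geq3$ no class contains all the others, so we compare two classes by the Hausdorff measures, in every dimension, of their two set differences. We prove that some classes win or tie every comparison, and we determine all of them. They are the inclusion-maximal classes containing one explicit class $\cS^\ast$, which relaxes Sarymsakov's condition by allowing the sum of the two set sizes to stay fixed when their product grows. Among classes invariant under relabeling of the agents, $\cS^\ast$ is the unique largest one. Membership in largest classes is coNP-hard to decide. When the entries are multiples of $1/q$, sets can also be compared by counting. For $q\geq6n^32^{n/2}$, every consensus set of maximum cardinality is the restriction of a largest class. For $6n^3\leq q\leq2^{n/2-5}$, none contains even all the Sarymsakov matrices of that precision. For $q=1$ and $n\geq2$, the maximum is $\lfloor e(n-1)!\rfloor$, as conjectured by Brzozowski and Liu.
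\end{abstract}

\section{Introduction}

In many distributed algorithms, agents try to agree by repeatedly replacing their values with weighted averages of the values they observe \cite{De74,JaLiMo03}. With $n$ agents and time-varying weights, the process is
\begin{equation}\label{eq:system}
x(k+1)=P(k)x(k),\quad k\geq1,
\end{equation}
where the $P(k)$ are $n\times n$ stochastic matrices. A set of matrices is a \emph{consensus set} if (\ref{eq:system}) reaches consensus for every sequence drawn from it. We call a set a \emph{consensus class} if all its compact subsets are consensus sets. Such a class is a design rule: each matrix is checked on its own, and the approved matrices can then be used in any order. Deciding whether a given finite set is a consensus set is NP-hard \cite{BlOl14}.

Xia, Liu, Cao, Johansson and Ba\c{s}ar \cite{Xi15} asked which consensus class is the largest. For matrices with positive diagonals the answer is known \cite{LiMoAnYu11}. In general, the benchmark has long been the class $\cS_1$ of Sarymsakov matrices \cite{Sa61,Se79}. It was enlarged in \cite{Xi15,Xi19} by adjoining a suitable matrix, or the zero patterns of its powers. These matrices come from a semigroup $\mathcal W$, defined by making Sarymsakov's inequality non-strict. Recently Hsu \cite{Hs26} constructed further enlargements, notably the almost Sarymsakov class, which depends on an ordering of the agents. These works construct consensus classes, but do not compare them with all possible competitors.

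For $n\geq3$, two matrices can each form a consensus set while their union does not \cite{Xi15}. Hence no class contains all the others, and ``largest'' must refer to a measure of size. Ordinary volume does not help, because $\cS_1$ already contains all positive stochastic matrices. We therefore discard what two classes have in common and measure the rest. A class $\cX$ is called \emph{largest} if, for every class $\cY$, the set $\cX\setminus\cY$ has at least the Hausdorff measure of $\cY\setminus\cX$ in every dimension. Such a class must hold its own against all competitors at once, and its existence is not automatic.

This paper answers the question in this sense, for every $n\geq2$. Sarymsakov's condition says that if two disjoint sets of sizes $a,b$ have disjoint consequent sets of sizes $c,d$, then $c+d>a+b$. Let $\cS^\ast$ be defined by the weaker condition
\begin{equation}\label{eq:rule}
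c+d>a+b,\qquad\text{or}\qquad c+d=a+b\ \text{ and }\ cd>ab.
\end{equation}
We prove that the largest classes are exactly the inclusion-maximal classes that contain $\cS^\ast$. Each is obtained from (\ref{eq:rule}) by breaking the remaining ties in an arbitrary fixed order, and each lies between $\cS_1$ and $\mathcal W$. If the rule must not depend on the labels of the agents, the answer is unique and equals $\cS^\ast$. Enlarging $\cS_1$ in other ways can be a mistake: for $n\geq4$, no class containing the almost Sarymsakov class is largest. We also show that membership in largest classes is coNP-hard to decide.

We then test this answer against plain cardinality, for weights that are multiples of $1/q$. Once $q\geq6n^32^{n/2}$, every consensus set of maximum cardinality comes from a largest class. This bound on $q$ is sharp up to a polynomial factor. At the other extreme, $q=1$, the problem was posed in automata theory by Brzozowski and Liu \cite{BrLi12}. They conjectured that the maximum is $\lfloor e(n-1)!\rfloor$ and verified this for $n\leq4$. The best published upper bound that we know of is $n((n-1)!-(n-3)!)$ \cite{IvNa14}. We prove the conjecture.

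Section \ref{se:pre} collects definitions and a standard reduction. Section \ref{se:largest} determines the largest classes and their properties. Section \ref{se:finite} treats weights of finite precision, and Section \ref{se:conclusion} lists the remaining questions.

\section{Preliminaries}\label{se:pre}

Let $n\geq2$ and $\cN=\{1,\ldots,n\}$. All matrices are $n\times n$ and stochastic, that is, nonnegative with unit row sums. The \emph{consequent set} of $A\subseteq\cN$ under $P$ is
$$F_P(A)=\{j:\ p_{ij}>0\text{ for some }i\in A\}.$$
It satisfies $F_{PQ}(A)=F_Q(F_P(A))$. A matrix is \emph{SIA} if its powers converge to a rank-one matrix. It is \emph{scrambling} if the supports of any two of its rows meet.

A \emph{pair} is an unordered pair $u=\{A,B\}$ of disjoint nonempty subsets of $\cN$, and its \emph{size} is $|u|=|A|+|B|$. We write $u\subseteq v$ if $v=\{C,D\}$ with $A\subseteq C$ and $B\subseteq D$. If $F_P(A)\cap F_P(B)=\emptyset$ and $v=\{F_P(A),F_P(B)\}$, we write $u\arc{P}v$ and call this an \emph{arc} of $P$. Since nonempty sets have nonempty consequent sets, the following facts are immediate.
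\begin{itemize}
\item[(a)] $u\arc{PQ}v$ if and only if $u\arc{P}u'\arc{Q}v$ for some pair $u'$.
\item[(b)] If $u'\subseteq u$ and $u\arc{P}v$, then $u'\arc{P}v'$ for some $v'\subseteq v$.
\item[(c)] $P$ is scrambling if and only if it has no arc.
\end{itemize}
The Sarymsakov class $\cS_1$ consists of the matrices all of whose arcs $u\to v$ satisfy $|v|>|u|$. The class $\mathcal W$ of \cite{Xi15} is defined in the same way by $|v|\geq|u|$.

\begin{definition}
A set $\mathcal P$ is a \emph{consensus set} if $P(k)\cdots P(1)$ converges to a rank-one matrix for every sequence $P(1),P(2),\ldots$ in $\mathcal P$. A \emph{consensus class} is a set whose compact subsets are all consensus sets.
\end{definition}

We use the following form of Wolfowitz's theorem.

\begin{theorem}[\cite{Wo63,XiCa14}]\label{thm:wolf}
For a compact set $\mathcal P$, the following are equivalent:
\begin{enumerate}
\item $\mathcal P$ is a consensus set.
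\item Every finite product of matrices from $\mathcal P$ is SIA.
\item For some $m$, every product of at least $m$ matrices from $\mathcal P$ is scrambling.
\end{enumerate}
\end{theorem}

Let $G$ be a group of permutations of $\cN$. It acts on pairs, and it acts on matrices by permuting rows and columns simultaneously. A \emph{$G$-class} is a $G$-invariant consensus class. Two cases are of main interest. The trivial group gives all consensus classes. The symmetric group gives the classes that ignore the labels of the agents, which we call \emph{anonymous}.

\begin{definition}
A \emph{$G$-ranking} is a map $\rho$ from pairs to a linearly ordered set such that $\rho(u)=\rho(v)$ exactly when $u$ and $v$ lie in the same $G$-orbit, and $\rho(u)<\rho(v)$ whenever $u\subsetneq v$. The set $\cM(\rho)$ consists of the matrices all of whose arcs $u\to v$ satisfy $\rho(u)<\rho(v)$.
\end{definition}

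The next lemma is the cycle criterion of Blondel and Olshevsky \cite{BlOl14}, followed by a topological sort. Linear orders play a similar role for nilpotent semigroups \cite{GaMa05}. We give the proof for completeness.

\begin{lemma}\label{lm:rank}
For each $G$-ranking $\rho$, the set $\cM(\rho)$ is a $G$-class closed under multiplication. If there are $m$ orbits of pairs, every product of at least $m$ of its members is scrambling. Every $G$-class is contained in some $\cM(\rho)$.
\end{lemma}

{\it Proof:} Invariance is clear, and closure follows from (a). An arc of a product of $k$ members yields $k+1$ pairs of strictly increasing rank, so $k<m$. Now apply (c) and Theorem \ref{thm:wolf}.

Given a $G$-class $\cY$, form a digraph on the pairs. Join $u$ to $v$ if $u\subsetneq v$, or if $u\arc{P}v$ for some $P\in\cY$. Suppose that there is a closed walk. It uses a step of the second kind, and we start it at the tail $u$ of such a step. Let $Q$ be the product of the matrices along the walk. By (a) and (b), $u\arc{Q}v$ for some $v\subseteq u$. Every power of $Q$ then has an arc, so $Q$ is not SIA. This contradicts Theorem \ref{thm:wolf} for a finite subset of $\cY$.

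The induced digraph on orbits has no closed walk either. Such a walk would lift to a walk from some $u$ to $\sigma u$ with $\sigma\in G$, and its translates by the powers of $\sigma$ would form a closed walk. A topological ordering of the orbits gives the required ranking. \hfill$\Box$

\section{Largest consensus classes}\label{se:largest}

Let $\cH^s$ be the $s$-dimensional Hausdorff outer measure on the Euclidean space $\mathbb R^{n\times n}$. We normalize it to agree with $s$-dimensional volume for integer $s$. In particular, $\cH^0$ counts points.

\begin{definition}\label{def:largest}
A $G$-class $\cX$ is a \emph{largest $G$-class} if
\begin{equation}\label{eq:largest}
\cH^s(\cX\setminus\cY)\geq\cH^s(\cY\setminus\cX)
\end{equation}
for every $G$-class $\cY$ and every $s\geq0$. For the trivial group we speak of a \emph{largest consensus class}.
\end{definition}

The case $s=0$ shows that a largest $G$-class is inclusion-maximal among $G$-classes.

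The \emph{type} of a pair $u=\{A,B\}$ is
$$\tau(u)=(|A|+|B|,\ |A|\,|B|),$$
and types are ordered lexicographically. The type determines $|A|$ and $|B|$ up to order, so the types correspond to the orbits of the symmetric group.

\begin{definition}
The class $\cS^\ast$ consists of the matrices all of whose arcs $u\to v$ satisfy $\tau(u)<\tau(v)$. A $G$-ranking $\rho$ is \emph{sorted} if $\tau(u)<\tau(v)$ implies $\rho(u)<\rho(v)$.
\end{definition}

The condition defining $\cS^\ast$ is (\ref{eq:rule}). Sorted rankings exist for every $G$: list the orbits by increasing type, and break ties arbitrarily. For the symmetric group there are no ties and $\cM(\rho)=\cS^\ast$. For the trivial group, put $\omega(A)=\sum_{i\in A}2^i$. One sorted ranking is then given, in lexicographic order, by
\begin{equation}\label{eq:explicit}
\rho(\{A,B\})=\big(|A|+|B|,\ |A|\,|B|,\ \omega(A\cup B),\ \min\{\omega(A),\omega(B)\}\big).
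\end{equation}

The next three subsections characterize the largest classes, relate them to known classes, and study their membership problem.

\subsection{Characterization}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and let $G$ be any group of permutations of $\cN$. For a $G$-class $\cX$, the following are equivalent:
\begin{enumerate}
\item $\cX$ is a largest $G$-class in the sense of Definition \ref{def:largest}.
\item $\cX=\cM(\rho)$ for a sorted $G$-ranking $\rho$.
\item $\cX$ is inclusion-maximal among $G$-classes and contains $\cS^\ast$.
\end{enumerate}
For every other $G$-class $\cY$, there is a largest $G$-class $\cX$ such that (\ref{eq:largest}) is strict for some $s$. In particular, (\ref{eq:explicit}) defines a largest consensus class, and $\cS^\ast$ is the unique largest anonymous class.
\end{theorem}

The proof has two parts. We first show that the difference of two classes $\cM(\rho)$ is carried by certain faces of the polytope of stochastic matrices. We then compare each of these faces with its reverse.

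For pairs $u=\{A,B\}$ and $v=\{C,D\}$, let $\Phi(A,B;C,D)$ be the set of matrices whose rows in $A$ have support exactly $C$, whose rows in $B$ have support exactly $D$, and whose other rows are positive. This is a relatively open face of the polytope. Put
$$\Phi(u,v)=\Phi(A,B;C,D)\cup\Phi(A,B;D,C).$$
The rows that are not positive determine $u$ and $v$. Hence the sets $\Phi(u,v)$ are pairwise disjoint.

\begin{lemma}\label{lm:diff}
The arcs of a matrix in $\Phi(u,v)$ are exactly the arcs $u'\to v$ with $u'\subseteq u$. For $G$-rankings $\rho$ and $\rho'$, let
$$I=\{(u,v):\ \rho(u)<\rho(v),\ \rho'(u)>\rho'(v)\}.$$
Then, with the bar denoting closure,
\begin{equation}\label{eq:sandwich}
\bigcup_{(u,v)\in I}\Phi(u,v)\ \subseteq\ \cM(\rho)\setminus\cM(\rho')\ \subseteq\ \bigcup_{(u,v)\in I}\overline{\Phi(u,v)}.
\end{equation}
Consequently, for every $s\geq0$,
\begin{equation}\label{eq:sums}
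\begin{split}
\cH^s(\cM(\rho)\setminus\cM(\rho'))&=\sum_{(u,v)\in I}\cH^s(\Phi(u,v)),\\
\cH^s(\cM(\rho')\setminus\cM(\rho))&=\sum_{(u,v)\in I}\cH^s(\Phi(v,u)).
\end{split}
\end{equation}
\end{lemma}

{\it Proof:} Let $P\in\Phi(u,v)$, and suppose that the members of a pair $\{A',B'\}$ have disjoint consequent sets. Neither contains the index of a positive row, so both lie in $A\cup B$. They cannot both meet $A$, and they cannot both meet $B$. Thus $\{A',B'\}\subseteq u$, and their consequent sets are $C$ and $D$. The converse is clear.

It follows that $\Phi(u,v)\subseteq\cM(\rho)$ if $\rho(u)<\rho(v)$, and that $\Phi(u,v)\cap\cM(\rho)=\emptyset$ otherwise. The same holds for $\rho'$, which proves the first inclusion in (\ref{eq:sandwich}).

Now let $P\in\cM(\rho)\setminus\cM(\rho')$. It has an arc $u\to v$ with $\rho(u)<\rho(v)$ and $\rho'(u)\geq\rho'(v)$. The pairs lie in different orbits, so $(u,v)\in I$. The arc implies $P\in\overline{\Phi(u,v)}$, which proves the second inclusion.

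A relatively open polytope of dimension $r$ has the same $\cH^s$-measure as its closure, for every $s$. Both measures are infinite for $s<r$, equal to the volume for $s=r$, and zero for $s>r$. Since the open faces are disjoint Borel sets, (\ref{eq:sandwich}) gives the first identity in (\ref{eq:sums}). Exchanging $\rho$ and $\rho'$ gives the second. \hfill$\Box$

The product in (\ref{eq:rule}) comes from a convexity inequality. For a function $g$ on the positive integers, write $\delta(k)=g(k+1)-g(k)$ and
$$\Delta_g(a,b;c,d)=c\,g(a)+d\,g(b)-a\,g(c)-b\,g(d).$$

\begin{lemma}\label{lm:convex}
Suppose that $\delta$ is strictly increasing. Let $a,b,c,d$ be positive integers with $a\geq b$, $a+b=c+d$ and $ab<cd$. Then
$$\Delta_g(a,b;c,d)\geq(b+1)\big(\delta(b+1)-\delta(b)\big)>0.$$
\end{lemma}

{\it Proof:} Both $c$ and $d$ lie strictly between $b$ and $a$. Put $h=a-c=d-b\geq1$ and
$$\psi(k)=k\,g(k+h)-(k+h)\,g(k).$$
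Then $\Delta_g(a,b;c,d)=\psi(c)-\psi(b)$. A direct expansion gives
$$\psi(k+1)-\psi(k)=(k+1)\big(\delta(k+h)-\delta(k)\big)+\sum_{i=0}^{h-1}\big(\delta(k+i)-\delta(k)\big).$$
This is at least $(k+1)(\delta(k+1)-\delta(k))$, which is positive. Summing over $k=b,\ldots,c-1$ proves the claim. \hfill$\Box$

\begin{lemma}\label{lm:key}
If $\tau(u)\leq\tau(v)$, then $\cH^s(\Phi(u,v))\geq\cH^s(\Phi(v,u))$ for every $s\geq0$. If $\tau(u)<\tau(v)$, the inequality is strict for $s=\dim\Phi(u,v)$.
\end{lemma}

{\it Proof:} Call $\Phi(C,D;A,B)$ the reverse of $\Phi(A,B;C,D)$. Reversal matches the two faces of $\Phi(u,v)$ with the two faces of $\Phi(v,u)$. Let $a,b,c,d$ be the sizes of $A,B,C,D$, with $a\geq b$ and with $c,d$ in either order.

The probability simplex with $k$ vertices has dimension $k-1$ and volume $\sqrt k/(k-1)!$. Write this volume as $e^{-g(k)}$. Then $\delta(k)=\ln k-\frac12\ln(1+1/k)$ is strictly increasing. The face $\Phi(A,B;C,D)$ is an orthogonal product of $n$ open simplices, one for each row. Its dimension is therefore
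\begin{equation}\label{eq:dim}
n(n-1)-n|u|+ac+bd,
\end{equation}
and its volume is $\exp\big(-a\,g(c)-b\,g(d)-(n-|u|)g(n)\big)$.

The term $ac+bd$ is unchanged by reversal. Thus the dimension of the face exceeds that of its reverse by $n(|v|-|u|)$. There are three cases.

{\it Case 1: $|u|<|v|$.} The face has larger dimension than its reverse.

{\it Case 2: $|u|=|v|$ and $ab<cd$.} The dimensions agree. The ratio of the volumes is $\exp\Delta_g(a,b;c,d)$, which exceeds $1$ by Lemma \ref{lm:convex}.

{\it Case 3: $\tau(u)=\tau(v)$.} Here $(c,d)$ is $(a,b)$ or $(b,a)$, so $\Delta_g=0$. Dimensions and volumes both agree.

In each case the face has at least the $\cH^s$-measure of its reverse, for all $s$. In Cases 1 and 2 the inequality is strict at the dimension of the face. Adding over the two faces proves the lemma, because all four measures are finite at $s=\dim\Phi(u,v)$. \hfill$\Box$

{\it Proof of Theorem \ref{thm:main}:} We first show that (2) implies (1). Let $\cX=\cM(\rho)$ with $\rho$ sorted, and let $\cY$ be a $G$-class. By Lemma \ref{lm:rank}, $\cY\subseteq\cM(\rho')$ for some $\rho'$. Every $(u,v)\in I$ satisfies $\tau(u)\leq\tau(v)$, since $\rho$ is sorted. Lemma \ref{lm:key} and (\ref{eq:sums}) give
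\begin{equation}\label{eq:chain}
\cH^s(\cX\setminus\cY)\geq\cH^s(\cX\setminus\cM(\rho'))\geq\cH^s(\cM(\rho')\setminus\cX)\geq\cH^s(\cY\setminus\cX).
\end{equation}

Next, let $\cY$ be a $G$-class that is not of the form (2), and again take $\cY\subseteq\cM(\rho')$. If $\rho'$ is sorted, the inclusion is proper, and (\ref{eq:largest}) is strict for $\cX=\cM(\rho')$ and $s=0$. Otherwise, let $\rho$ order the orbits first by type and then by $\rho'$, and put $\cX=\cM(\rho)$. Now $I$ is nonempty, and all its elements satisfy $\tau(u)<\tau(v)$. Take $s=\max_{(u,v)\in I}\dim\Phi(u,v)$. All terms in (\ref{eq:sums}) are finite, and at least one comparison is strict by Lemma \ref{lm:key}. So the middle inequality in (\ref{eq:chain}) is strict. This proves the assertion about strictness, and also that (1) implies (2).

If (2) holds, then $\cX$ contains $\cS^\ast$, and $\cX$ is inclusion-maximal because it is largest. Conversely, if (3) holds, then $\cX=\cM(\rho)$ for some $\rho$ by Lemma \ref{lm:rank}. When $\tau(u)<\tau(v)$, Lemma \ref{lm:diff} gives $\Phi(u,v)\subseteq\cS^\ast\subseteq\cM(\rho)$, so $\rho(u)<\rho(v)$. Hence $\rho$ is sorted. \hfill$\Box$

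\subsection{Relation to the Sarymsakov class and its extensions}

\begin{corollary}\label{cor:main}
Let $n\geq2$.
\begin{enumerate}
\item Every largest $G$-class $\cX$ is closed under multiplication, and $\cS_1\subseteq\cS^\ast\subseteq\cX\subseteq\mathcal W$.
\item The intersection of all largest consensus classes is $\cS^\ast$.
\item Every product of $\lfloor n^2/4\rfloor$ matrices from $\cS^\ast$ is scrambling, and no smaller number has this property.
\end{enumerate}
\end{corollary}

{\it Proof:} (1) This follows from Lemma \ref{lm:rank} and the definition of a sorted ranking.

(2) A matrix outside $\cS^\ast$ has an arc $u\to v$ with $\tau(v)\leq\tau(u)$. Some sorted ranking for the trivial group has $\rho(v)\leq\rho(u)$, and then $\cM(\rho)$ omits the matrix.

(3) There are $m=\sum_{k=2}^n\lfloor k/2\rfloor=\lfloor n^2/4\rfloor$ types, so Lemma \ref{lm:rank} gives the bound. Choose pairs $u_1,\ldots,u_m$ of increasing types and matrices $P_i\in\Phi(u_i,u_{i+1})\subseteq\cS^\ast$. Then $P_1\cdots P_k$ has an arc for every $k<m$. \hfill$\Box$

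For $n\leq3$, the size of a pair determines its type, so $\cS^\ast=\cS_1$. The product condition first matters at $n=4$.

\begin{example}
Consider
$$P=\begin{bmatrix}
\frac12&\frac12&0&0\\ \frac12&\frac12&0&0\\ \frac12&\frac12&0&0\\ 0&0&\frac12&\frac12
\end{bmatrix},\qquad
Q=\begin{bmatrix}
1&0&0&0\\ 1&0&0&0\\ 0&\frac12&\frac12&0\\ 0&\frac12&0&\frac12
\end{bmatrix}.$$
The matrix $P$ lies in $\Phi(\{1,2,3\},\{4\};\{1,2\},\{3,4\})$. It is not a Sarymsakov matrix. It belongs to $\cS^\ast$, and hence to every largest class.

The matrix $Q$ has the arc $\{\{1,2\},\{3,4\}\}\to\{\{1\},\{2,3,4\}\}$, which lowers the type. So $Q$ belongs to no largest class. The proof of \cite[Theorem 4]{Hs26} shows that $Q$ is almost Sarymsakov, as is its analogue of each order $n\geq4$, which has the same arc. Therefore, for $n\geq4$, no consensus class containing the almost Sarymsakov class is largest. \hfill$\Box$
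\end{example}

\subsection{Complexity of membership}

Although (\ref{eq:rule}) is simple to state, no choice of largest classes has a polynomial-time membership test unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
For each $n\geq2$, let $\cX_n$ be a largest $G_n$-class of $n\times n$ matrices, for any groups $G_n$. Given a rational stochastic matrix of arbitrary order $n$, it is coNP-hard to decide whether it belongs to $\cX_n$. Membership in $\cS^\ast$ is coNP-complete.
\end{theorem}

{\it Proof:} An arc that does not raise the type certifies that $P\notin\cS^\ast$, so that problem is in coNP. For hardness we reduce from the clique problem \cite{Ka72}. Given a graph $(V,E)$ and $\kappa\geq2$, we build a matrix $P$. It will lie in $\cS^\ast$ if the graph has no $\kappa$-clique, and it will have an arc that lowers the type otherwise. By Theorem \ref{thm:main}, this suffices.

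Put $Z=V\cup E$, $m=|Z|$, $\mu=\binom\kappa2$ and $k=\kappa+\mu$. We may assume $k\leq m$. Let $L=9m$ and $T=20m^2$.

{\it Columns.} For $z\in Z$, take a block $S_z$ of one column if $z$ is a vertex, and of three columns if $z$ is an edge. Take a block $S_+$ of $T+2m+1-k-2\mu$ columns, and a block $S_-$ that brings the total to $2T$. Finally add $Lm$ zero columns.

{\it Rows.} Each row is uniform on its support, and is called left or right.
\begin{itemize}
\item There are $T+2m-Lk$ left anchor rows, with support $S_+$.
\item There are $T-2m-L(m-k)$ right anchor rows, with support $S_-$.
\item Each $z\in Z$ owns $L$ right rows, with support $S_-\cup S_z$.
\item Each $z\in Z$ owns $L$ left rows. Their support is $S_+\cup S_z$ if $z$ is a vertex, and $S_+\cup S_z\cup S_x\cup S_y$ if $z$ is the edge $xy$.
\end{itemize}
All these counts are positive, and $P$ is square of order $2T+Lm$.

Consider an arc $u=\{A,B\}\to v=\{C,D\}$, with $C=F_P(A)$ and $D=F_P(B)$. Any two left rows meet, as do any two right rows. So we may assume that $A$ consists of left rows and $B$ of right rows. The rows owned by $z$ all contain $S_z$. Hence at most $L$ of them lie in $A\cup B$, and none does if $S_z$ is disjoint from $C\cup D$. If $j$ of the blocks $S_z$ are disjoint from $C\cup D$, then
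$$|u|\leq2T-Lj,\qquad |v|\geq2T-3j.$$
Thus $|v|>|u|$ unless $|u|=|v|=2T$.

In this remaining case all anchor rows are used. Also, each $z$ has either all its left rows in $A$ or all its right rows in $B$. Let $U$ be the set of elements of the first kind. Since $C\cap D=\emptyset$, the set $U$ is a subgraph: it contains both ends of each of its edges. Conversely, every subgraph gives such an arc. If $U$ has $\epsilon$ edges, then
$$|A|-T=2m+L(|U|-k),\qquad |C|-T=2m+1+(|U|-k)+2(\epsilon-\mu).$$
We have $|A|\,|B|=T^2-(|A|-T)^2$, and likewise for $C,D$. So the type rises exactly when $|C|$ is closer to $T$ than $|A|$ is.

If $|U|\neq k$, then $\big||A|-T\big|\geq7m>5m+1\geq\big||C|-T\big|$, and the type rises. If $|U|=k$ and $\epsilon<\mu$, then $0<|C|-T<2m=|A|-T$, and the type again rises. Finally, $|U|=k$ and $\epsilon\geq\mu$ hold exactly when $U$ is a $\kappa$-clique. In that case $|C|-T=2m+1$ and $|A|-T=2m$, so the type falls. \hfill$\Box$

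\section{Weights of finite precision}\label{se:finite}

Let $\cL_q$ be the finite set of stochastic matrices whose entries are multiples of $1/q$. Within $\cL_q$, consensus sets and consensus classes coincide, and they can be compared by counting. We first treat large $q$ and then $q=1$.

\subsection{A threshold for the precision}

\begin{theorem}\label{thm:precision}
Let $n\geq2$ and let $G$ be any group of permutations of $\cN$. Let $\cX$ have maximum cardinality among the $G$-invariant consensus subsets of $\cL_q$.
\begin{enumerate}
\item If $q\geq6n^32^{n/2}$, then $\cX$ is the intersection of $\cL_q$ with a largest $G$-class. In particular, $\cS^\ast\cap\cL_q$ is then the unique anonymous consensus subset of $\cL_q$ of maximum cardinality.
\item If $6n^3\leq q\leq2^{n/2-5}$, then $\cX$ does not contain $\cS_1\cap\cL_q$.
\end{enumerate}
\end{theorem}

The range in (2) is nonempty for $n\geq49$. Thus the precision beyond which the conclusion of (1) always holds is $n/2+O(\log n)$ bits per weight.

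{\it Proof:} By Lemma \ref{lm:rank}, $\cX=\cM(\rho)\cap\cL_q$ for some $G$-ranking $\rho$. We use the usual local optimality argument for orderings, which exchanges two neighbors. In both parts, $q\geq6n^3$.

{\it Step 1: counting.} Let $\nu(k)=q^{k-1}/(k-1)!$, which increases for $1\leq k\leq n$. The number of possible rows with a given support of size $k$ is
$$\binom{q-1}{k-1}=\nu(k)\prod_{i<k}(1-i/q)\geq\nu(k)e^{-n^2/q}.$$
The number with support inside a given set of size $k$ is
$$\binom{q+k-1}{k-1}=\nu(k)\prod_{i<k}(1+i/q)\leq\nu(k)e^{n^2/(2q)}.$$
Let the sets in $u$ have sizes $a\geq b$, and let those in $v$ have sizes $c\geq d$. Define
$$w(u,v)=\nu(c)^a\,\nu(d)^b\,\nu(n)^{n-a-b}.$$
Since $\nu(d)^a\nu(c)^b\leq\nu(c)^a\nu(d)^b$, we obtain
\begin{equation}\label{eq:count}
|\Phi(u,v)\cap\cL_q|\geq e^{-1/6}w(u,v),\qquad
|\overline{\Phi(u,v)}\cap\cL_q|\leq2e^{1/12}w(u,v).
\end{equation}
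From now on let $g(k)=\ln\big((k-1)!\big)$ and $t=|v|-|u|$. Then
\begin{equation}\label{eq:Lambda}
\Lambda(u,v):=\ln\frac{w(u,v)}{w(v,u)}=t\big(n\ln q-g(n)\big)+\Delta_g(a,b;c,d).
\end{equation}

{\it Step 2: exchanging neighbors.} Let the orbit $O'$ immediately follow the orbit $O$ in $\rho$. Suppose that no member of $O$ is contained in a member of $O'$. Exchanging them gives another $G$-ranking. Take $u\in O$ and $v\in O'$. By (\ref{eq:sandwich}) and (\ref{eq:count}), the exchange adds at least $|O||O'|e^{-1/6}w(v,u)$ matrices of $\cL_q$, and removes at most $2|O||O'|e^{1/12}w(u,v)$. Since $|\cX|$ is maximum and $2e^{1/4}<e$,
\begin{equation}\label{eq:local}
\Lambda(u,v)>-1.
\end{equation}
This applies in particular whenever $\tau(u)>\tau(v)$, because inclusion cannot lower the type.

{\it Step 3: estimates for $\Lambda$.} Here $\delta(k)=\ln k$, so Lemma \ref{lm:convex} gives
\begin{equation}\label{eq:level}
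\Lambda(u,v)\geq(b+1)\ln(1+1/b)>1\qquad\text{if }|u|=|v|\text{ and }\tau(u)<\tau(v).
\end{equation}
By Stirling's bounds, $g(k)=k\ln k-k+\eta(k)$ with $-\frac12\ln k\leq\eta(k)\leq1$. Hence, for all $u,v$,
\begin{equation}\label{eq:J}
|\Delta_g(a,b;c,d)+J|\leq n\big(1+\tfrac12\ln n\big),\qquad J=c^2\phi(a/c)+d^2\phi(b/d),
\end{equation}
where $\phi(x)=-x\ln x$. We have $\phi\leq1/e$ everywhere, $\phi(x)\leq\frac12\ln2$ for $x\geq\frac12$, and $\phi(x)\leq0$ for $x\geq1$.

We claim that $J\leq\frac12tn^2\ln2$ when $t\geq1$.
\begin{itemize}
\item If $t\geq2$, then $J\leq n^2/e$, which suffices.
\item If $t=1$ and $d\leq b$, then $2a\geq a+b=c+d-1\geq c$. So $J\leq\frac12c^2\ln2$.
\item If $t=1$ and $d>b$, then $c\leq a$. So $J\leq d^2/e\leq n^2/(4e)$.
\end{itemize}
Since $g(n)\leq n\ln n$, it follows that
\begin{equation}\label{eq:across}
\Lambda(u,v)\geq tn\big(\ln q-\tfrac n2\ln2-\tfrac32\ln n-1\big)\qquad\text{if }t\geq1.
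\end{equation}

{\it Step 4: proof of (1).} By (\ref{eq:level}) and (\ref{eq:across}), $\tau(u)<\tau(v)$ implies $\Lambda(u,v)>1$. If $\rho$ were not sorted, two consecutive orbits would have decreasing types. As $\Lambda$ is antisymmetric, this would contradict (\ref{eq:local}). So $\rho$ is sorted, and Theorem \ref{thm:main} applies.

{\it Step 5: proof of (2).} The hypothesis forces $n>10$. Suppose that $\cS_1\cap\cL_q\subseteq\cX$. If $|u|<|v|$, then $\Phi(u,v)$ lies in $\cS_1$ by Lemma \ref{lm:diff}, and meets $\cL_q$ by (\ref{eq:count}). Hence $\rho(u)<\rho(v)$. The orbits of each size therefore form an interval of $\rho$. By (\ref{eq:local}) and (\ref{eq:level}), the types do not decrease inside an interval, so $\rho$ is sorted.

Let $O$ be the last orbit of size $n-1$ and $O'$ the first orbit of size $n$. They are consecutive. For $u\in O$ and $v\in O'$,
$$(a,b)=(\lfloor n/2\rfloor,\ \lceil n/2\rceil-1),\qquad(c,d)=(n-1,\ 1).$$
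Since $b\geq2>d$, no member of $O$ is contained in a member of $O'$. Thus (\ref{eq:local}) holds.

On the other hand, $J=a(n-1)\ln\frac{n-1}{a}-b\ln b$. The first term equals $\frac12(n-1)^2\ln2$ for odd $n$, and is at least $\frac12n(n-1)\ln2-\frac n2$ for even $n$. In both cases
$$J\geq\tfrac12n^2\ln2-n-\tfrac n2\ln n.$$
Combining this with (\ref{eq:Lambda}), (\ref{eq:J}) and $g(n)\geq n\ln n-n-\frac12\ln n$ gives
$$\Lambda(u,v)\leq n\big(\ln q-\tfrac n2\ln2+3\big)+\tfrac12\ln n\leq n(3-5\ln2)+\tfrac12\ln n<-1.$$
This contradicts (\ref{eq:local}). \hfill$\Box$

\begin{remark}
For the trivial group, part (1) shows that every optimal ranking is sorted. It does not say that every sorted ranking is optimal, since the order within a type affects lower-order terms of the count.
\end{remark}

\subsection{Matrices with entries zero and one}

A matrix in $\cL_1$ is identified with the map $f:\cN\to\cN$ for which $p_{i,f(i)}=1$. Each agent then copies one value. Let $\mathcal D_n$ be the set of maps $f$ for which there is an $r\in\cN$ with
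$$f(i)=r\ \text{ for }i\leq r,\qquad f(i)<i\ \text{ for }i>r.$$
Up to reversing the labels, this is the semigroup of Brzozowski and Liu \cite{BrLi12}. For $n\geq2$, it consists of the constant map with value $n$ and all maps into $\{1,\ldots,n-1\}$ whose restriction to that set lies in $\mathcal D_{n-1}$. By induction, every composition of $n-1$ of its members is constant, so it is a consensus set. Its size $\beta_n$ satisfies
$$\beta_1=1,\qquad\beta_{n+1}=n\beta_n+1.$$
Hence $\beta_n=\sum_{j=0}^{n-1}(n-1)!/j!=\lfloor e(n-1)!\rfloor$ for $n\geq2$.

\begin{theorem}\label{thm:binary}
For $n\geq2$, a consensus subset of $\cL_1$ has at most $\lfloor e(n-1)!\rfloor$ elements. Equality holds exactly for the relabelings of $\mathcal D_n$.
\end{theorem}

The proof splits the agents into two groups, in the spirit of the classical structure theory of definite automata \cite{PeRaSh63}.

{\it Proof:} Apply Lemma \ref{lm:rank} with the trivial group. Give the edges $ij$ of the complete graph on $\cN$ distinct lengths, with higher rank $\rho(\{\{i\},\{j\}\})$ meaning shorter length. Every map in the consensus set sends each edge to a point or to a shorter edge. Call any map with this property a \emph{contraction}. We show by induction that $n$ points with distinct edge lengths admit at most $\beta_n$ contractions, with equality only if these form a relabeling of $\mathcal D_n$. The case $n=1$ is trivial.

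Insert the edges in order of increasing length until the graph first becomes connected. Just before the last insertion there are two components $K$ and $K'$, of sizes $k\geq h$. A contraction sends every inserted edge to a point or to an edge inserted before the last one. Its whole image therefore lies in $K$ or in $K'$. A contraction into $K$ restricts to a contraction of $K$, and has at most $k^h$ possible restrictions to $K'$. The same holds with the roles exchanged. So the number of contractions is at most
\begin{equation}\label{eq:rec}
\beta_kk^h+\beta_hh^k.
\end{equation}

{\it Case $h=1$.} The bound is $k\beta_k+1=\beta_n$. If it is attained, the contractions of $K$ form a relabeling of $\mathcal D_{n-1}$, and all their extensions with values in $K$ occur. Together with the constant map into $K'$, they form a relabeling of $\mathcal D_n$.

{\it Case $h=2$.} We have $\beta_{k+2}-\beta_kk^2=k\beta_k+k+2$, to be compared with $\beta_22^k=2^{k+1}$. For $k=3$ these numbers are $20$ and $16$. For $k\geq4$ the first is larger because $\beta_k\geq2^{k-1}$. For $k=2$ they are equal, but (\ref{eq:rec}) is not attained. Attaining it would require one contraction sending the edge $K'$ onto the edge $K$, and another sending $K$ onto $K'$.

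{\it Case $h\geq3$.} The recursion gives $\beta_k\geq\beta_hh^{k-h}$. Also $\binom h2k^{h-1}\geq h^h$. Therefore
$$\beta_{k+h}>\beta_k\prod_{i=0}^{h-1}(k+i)\geq\beta_k\Big(k^h+\binom h2k^{h-1}\Big)\geq\beta_kk^h+\beta_hh^k.$$

Thus there are fewer than $\beta_n$ contractions whenever $h\geq2$, and the induction is complete. \hfill$\Box$

\begin{remark}
The transition semigroup of the minimal automaton of a definite language consists of maps with a single periodic point \cite{BrLi12}. These are the SIA matrices in $\cL_1$, so the semigroup is a consensus set by Theorem \ref{thm:wolf}. Theorem \ref{thm:binary} therefore shows that the syntactic complexity of definite languages with $n\geq2$ states is $\lfloor e(n-1)!\rfloor$. Since the extremal semigroup is unique, its minimum generating set, found in \cite[Theorem 5]{BrLi12}, gives the least alphabet size needed to attain this bound. This settles \cite[Conjecture 7]{BrLi12}.
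\end{remark}

\section{Conclusion}\label{se:conclusion}

We have determined the largest consensus classes when classes are compared by the Hausdorff measures of their differences. Comparing dimensions forces Sarymsakov's condition on the sum of the set sizes, and comparing volumes forces the condition on their product. The resulting class $\cS^\ast$ is the intersection of all largest consensus classes and the unique largest anonymous class. Counting matrices leads to the same rule once the weights have $n/2+O(\log n)$ bits, and we have also solved the counting problem for weights zero and one. We have not determined the sets of maximum cardinality for $1<q<6n^32^{n/2}$, nor the best order within a type at a given precision. The consensus classes with the greatest number of zero patterns also remain to be found.

\begin{thebibliography}{99}

\bibitem{De74} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol. 69, pp. 118--121, 1974.

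\bibitem{JaLiMo03} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Automat. Control}, vol. 48, pp. 988--1001, 2003.

\bibitem{BlOl14} V. D. Blondel and A. Olshevsky, ``How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard,'' \emph{SIAM J. Control Optim.}, vol. 52, pp. 2707--2726, 2014.

\bibitem{Xi15} W. Xia, J. Liu, M. Cao, K. H. Johansson, and T. Ba\c{s}ar, ``Products of generalized stochastic Sarymsakov matrices,'' arXiv:1509.03900, 2015.

\bibitem{LiMoAnYu11} J. Liu, A. S. Morse, B. D. O. Anderson, and C. Yu, ``Contractions for consensus processes,'' in \emph{Proc. 50th IEEE Conf. Decision and Control}, 2011.

\bibitem{Sa61} T. A. Sarymsakov, ``Inhomogeneous Markov chains,'' \emph{Theory Probab. Appl.}, vol. 6, pp. 178--185, 1961.

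\bibitem{Se79} E. Seneta, ``Coefficients of ergodicity: structure and applications,'' \emph{Adv. Appl. Probab.}, vol. 11, pp. 576--590, 1979.

\bibitem{Xi19} W. Xia, J. Liu, M. Cao, K. H. Johansson, and T. Ba\c{s}ar, ``Generalized Sarymsakov matrices,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019.

\bibitem{Hs26} S.-P. Hsu, ``Sarymsakov-type semigroups with support dominance and nested mixing cores,'' arXiv:2609.05050, 2026.

\bibitem{BrLi12} J. Brzozowski and D. Liu, ``Syntactic complexity of finite/cofinite, definite, and reverse definite languages,'' arXiv:1203.2873, 2012.

\bibitem{IvNa14} S. Iv\'an and J. Nagy-Gy\"orgy, ``On nonpermutational transformation semigroups with an application to syntactic complexity,'' arXiv:1402.7289, 2014.

\bibitem{Wo63} J. Wolfowitz, ``Products of indecomposable, aperiodic, stochastic matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 14, pp. 733--737, 1963.

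\bibitem{XiCa14} W. Xia and M. Cao, ``Sarymsakov matrices and asynchronous implementation of distributed coordination algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 59, pp. 2228--2233, 2014.

\bibitem{GaMa05} O. Ganyushkin and V. Mazorchuk, ``On classification of maximal nilpotent subsemigroups,'' arXiv:math/0510372, 2005.

\bibitem{Ka72} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum, 1972, pp. 85--103.

\bibitem{PeRaSh63} M. Perles, M. O. Rabin, and E. Shamir, ``The theory of definite automata,'' \emph{IEEE Trans. Electron. Comput.}, vol. EC-12, pp. 233--243, 1963.

\end{thebibliography}

\end{document}
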